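# The limits of constraint relaxation in rank aggregation: Cubically many iterations and a tight size–accuracy trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer programs for aggregating rankings of $n$ items contain $\Theta(n^3)$ transitivity constraints. For the problem with tie penalty $p$, Akbari and Escobedo proposed a constraint relaxation method that drops these constraints and repeatedly restores the violated ones. This work determines two worst-case limits of that approach for $p\in[1/2,1]$, the range in which the underlying distance is a metric. First, it constructs instances with 94 strict rankings on which the method solves $\Theta(n^3)$ integer programs, whichever optimal solutions the solver returns. Condorcet partitioning does not split these instances. Second, it considers the best possible choice of $N$ constraints, where $n^2\le N\le n^3/\ln n$. For strict inputs with largest majority margin $W$ and no limit on the number of rankings, the worst-case optimality gap is $\Theta(Wn^4/N)$. A random choice made without seeing the input attains this order.

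*Keywords:* Rank aggregation; Kemeny aggregation; Constraint relaxation; Linear ordering; Lower bounds

## 1. Introduction

Rank aggregation merges several orderings of a set of items into one, a task that arises in voting, information retrieval, and bioinformatics. Akbari and Escobedo [1] studied RANK-AGG($p$), the version induced by the Kendall-tau distance with tie penalty $p$ [2]. The choice $p=1/2$ gives Kemeny aggregation, which is NP-hard even for three input rankings [3,4].

The main obstacle to solving the integer program of [1] is its cubic number of transitivity constraints. The constraint relaxation method (CR) of that paper starts with none of them. It solves the reduced integer program, adds every violated constraint, and repeats. CR solved instances with up to 431 items and never added more than 7.48% of the constraints. Its only guarantee, however, is that the supply of constraints eventually runs out, which bounds the number of iterations by $O(n^3)$. NP-hardness does not exclude a much better bound, because each iteration already solves an integer program.

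Related methods have been developed for linear ordering [5,6], feedback arc sets [7], and the traveling salesman problem [8]. Another line of work identifies transitivity constraints that can be deleted from the clique partitioning formulation without changing its optimum [9,10]. On the combinatorial side, Fox and Sudakov [11] showed that a tournament with $v$ cyclic triangles can be made transitive by $O(\sqrt{nv})$ reversals. To our knowledge, earlier work gives neither a growing lower bound on the iterations of CR nor matching bounds on the accuracy attainable with a given number of constraints.

This paper establishes the following results for $p\in[1/2,1]$:

- The trivial iteration bound is tight. There are instances with 94 strict rankings on which every execution of CR takes $\Theta(n^3)$ iterations (Theorem 1).
- For $n^2\le N\le n^3/\ln n$, one fixed set of at most $N$ constraints leaves a gap of $O(Wn^4/N)$ on every strict instance with largest margin $W$ (Theorem 2).
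- For every $N$ between $n^2$ and a small constant times $n^3$, there is a strict instance on which every set of $N$ constraints leaves a gap of $\Omega(Wn^4/N)$ (Theorem 3). The number of rankings in this instance grows with $n$.

Section 2 fixes the notation. Section 3 treats the number of iterations, and Section 4 treats the trade-off between size and accuracy. Section 5 lists open questions.

## 2. Notation and preliminaries

An instance consists of $m$ complete rankings of $n$ items. It is *strict* if no input ranking has ties. Let $s_{ij}$ count the inputs that prefer $i$ to $j$, and let $t_{ij}$ count those that tie them. Write $W=\max_{i\ne j}|s_{ij}-s_{ji}|$.

A *relation* $R$ selects one of $i\succ j$, $j\succ i$, and $i\approx j$ for each pair of items. These choices cost
$$s_{ji}+pt_{ij},\qquad s_{ij}+pt_{ij},\qquad p(s_{ij}+s_{ji}),$$
respectively, and $\operatorname{cost}_p(R)$ is the total over all pairs. A relation is a *tournament* if it has no ties, a *ranking* if $\succeq$ is transitive, and a *linear order* if both conditions hold. RANK-AGG($p$) asks for a ranking of minimum cost.

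Formulation (9) of [1] encodes a relation by setting $y_{ij}=1$ when $i\succeq j$. For every ordered triple of distinct items, it imposes
$$y_{ij}-y_{hj}-y_{ih}\ge -1 .$$
This constraint is violated exactly when $i\succeq h\succeq j\succ i$. Hence each cyclic triangle of a tournament violates three constraints. Let $\Xi$ be the set of all these transitivity constraints.

**Definition 1.** For $\Xi'\subseteq\Xi$, let $z_p(\Xi')$ be the least cost of a relation satisfying $\Xi'$, and let $\operatorname{gap}_p(\Xi')=z_p(\Xi)-z_p(\Xi')$.

**Definition 2** ([1, Algorithm 1]). CR starts with $\Xi'=\emptyset$. Each iteration computes a minimum-cost relation satisfying $\Xi'$, called the *iterate*. If the iterate is a ranking, CR stops. Otherwise, all constraints that it violates are added to $\Xi'$.

**Lemma 1.** *For a strict instance and $p\in[1/2,1]$, some optimal ranking is a linear order, and $\operatorname{gap}_p(\Xi')\le\operatorname{gap}_{1/2}(\Xi')$ for every $\Xi'$.*

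**Proof.** Break the ties of a ranking by a fixed linear order or by its reverse, each with probability $1/2$. A formerly tied pair has expected cost $m/2\le pm$. This proves the first claim and shows that $z_p(\Xi)$ is constant on $[1/2,1]$. The second claim follows because $z_p(\Xi')$ is nondecreasing in $p$. □

The next lemma is the standard construction of McGarvey [12] and of Erdős and Moser [13].

**Lemma 2.** *Let $S_1,T_1,\dots,S_q,T_q$ be disjoint sets of items. There are two linear orders that both place $S_h$ ahead of $T_h$ for every $h$ and that disagree on all other pairs.*

**Proof.** Order each set and the set $Z$ of remaining items arbitrarily, and let a bar denote reversal. Take $S_1T_1\cdots S_qT_qZ$ and $\bar Z\bar S_q\bar T_q\cdots\bar S_1\bar T_1$. □

Consequently, every antisymmetric integer matrix $w$ is *realized* by a strict instance, meaning that $s_{ij}-s_{ji}=2w_{ij}$. In such an instance, every tournament $R$ satisfies
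$$\operatorname{cost}_p(R)=\frac m2\binom n2-\operatorname{score}(R),\qquad\text{where }\operatorname{score}(R)=\sum_{i\succ j}w_{ij}. \tag{1}$$

## 3. The number of iterations of constraint relaxation

**Theorem 1.** *For every $k\ge2$, there is a strict instance with $m=94$ and $n=8k+2$ such that, for every $p\in[1/2,1]$, every execution of CR takes at least $k^3/50000-k^2$ iterations. The instance has no nontrivial GXCC or enlarged GXCC partition in the sense of [1].*

It is not enough to build an instance that needs many constraints, since one iteration can add a cubic number of them. The needed constraints must also be revealed only a few at a time. Section 3.1 describes the instance. Section 3.2 finds $k^3$ intransitive solutions that CR must exclude separately. Section 3.3 bounds the rate at which it can exclude them.

### 3.1. Construction

There are six classes of items $A,B,C,D,E,F$ of size $k$, with $A=\{a_1,\dots,a_k\}$ and similarly for the others. There are two further classes $U,V$ of size $k+1$. The notation $S\to T$ stands for all arcs from $S$ to $T$. Table 1 defines a weighted digraph. An arc $i\to j$ has weight $w_{ij}=-w_{ji}$, and all other pairs have weight zero.

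**Table 1.** Arcs of the construction.

| Type | Arcs | Weight |
|---|---|---|
| Anchors | $U\to C\cup E$, $\;B\cup F\to V$ | 12 |
| Connectors | $c_i\to b_j$, $\;d_i\to e_j$, $\;f_i\to a_j$ $\;(i\ne j)$ | 12 |
| Selectors | $b_i\to c_i$, $\;e_i\to d_i$, $\;a_i\to f_i$ | 5 |
| Balancing arcs | $C\to D$, $\;D\to U$, $\;A\to B$, $\;V\to A$ | 2 |
| Chords | $C\to A$, $\;D\to B$ | 1 |
| Closing arcs | $D\to A$ | 1 |

The selectors and connectors on each of $B\cup C$, $E\cup D$, and $A\cup F$ form a *fence*, a digraph known from the study of the linear ordering polytope [14]. Any two selectors of a fence form a directed 4-cycle with two connectors. Different pairs of selectors use different connectors.

To realize $w$, apply Lemma 2 with the following multiplicities:

- 12 times to $\{U\to C\cup E,\ B\cup F\to V\}$;
- 12 times to $\{C\to B,\ D\to E,\ F\to A\}$, and 17 times to the set of selectors;
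- twice to $\{C\to D,\ A\to B\}$, and twice to $\{D\to U,\ V\to A\}$;
- once to $\{C\to A,\ D\to B\}$, and once to $\{D\to A\}$.

These 47 applications give 94 rankings.

Given a relation $R$ and an arc $i\to j$, set $\rho_{ij}=0$ if $i\succ j$ (the arc is *kept*), $\rho_{ij}=1/2$ if $i\approx j$, and $\rho_{ij}=1$ if $j\succ i$ (the arc is *reversed*). Extend $\rho$ additively to sets of arcs, and define
$$g(R)=\sum_{i\to j}w_{ij}\rho_{ij}-4k^2-15(k-1).$$
A tie costs $pm\ge m/2$. Hence there is a number $z_0$, independent of $R$, such that
$$\operatorname{cost}_p(R)\ge z_0+2g(R),\quad\text{with equality for tournaments.} \tag{2}$$

Call $R$ *admissible* if $\rho$ sums to at least 1 on every directed triangle of the digraph. Every linear order is admissible. Let $\kappa_1,\kappa_2,\kappa_3$ count the unreversed selectors in the three fences. For $a\in A$ and $d\in D$, put
$$\alpha_a=\max_{b\in B}(1-\rho_{ab}),\qquad \alpha_d=\max_{c\in C}(1-\rho_{cd}),\qquad \alpha=\sum_{a\in A}\alpha_a+\sum_{d\in D}\alpha_d .$$

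**Lemma 3.** *Every admissible relation satisfies*
$$2\alpha+\rho(\text{chords})+8\rho(\text{anchors})+12\rho(\text{connectors})\le g(R)+5\sum_{h=1}^3(\kappa_h-1). \tag{3}$$

**Proof.** Fix $d\in D$, and let $c^*$ attain $\alpha_d$. Choose $\varphi:U\to C$ uniformly among the maps that take the value $c^*$ twice and every other value once. Summing over the $k+1$ triangles $u\to\varphi(u)\to d\to u$ gives
$$\sum_{u\in U}\rho_{u\varphi(u)}+\rho(C\to d)+\rho(d\to U)\ge k+1-\rho_{c^*d}=k+\alpha_d .$$
The first sum has expectation at most $2\rho(U\to C)/(k+1)$. Taking expectations and summing over $d$ yields
$$2\rho(U\to C)+\rho(C\to D)+\rho(D\to U)\ge k^2+\sum_{d}\alpha_d .$$
The same argument for the triangles $a\to b\to v\to a$ yields
$$2\rho(B\to V)+\rho(A\to B)+\rho(V\to A)\ge k^2+\sum_a\alpha_a .$$
Twice the sum of these inequalities uses the full weight of each balancing arc and at most 4 units of the weight of each anchor. The selectors contribute at least $5\sum_h(k-\kappa_h)$. Substituting into the definition of $g$ gives (3). □

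### 3.2. Intransitive solutions that beat every ranking

For $(i,j,l)\in\{1,\dots,k\}^3$, arrange the items in the following sequence of blocks:
$$F\setminus f_i,\ \ D\setminus d_l,\ \ U,\ \ e_l,\ \ C\setminus c_j,\ \ \{a_i,b_j,c_j,d_l\},\ \ B\setminus b_j,\ \ f_i,\ \ V,\ \ A\setminus a_i,\ \ E\setminus e_l. \tag{4}$$
Give every block except the central one an arbitrary linear order. In the central block, set
$$a_i\succ b_j\succ c_j\succ d_l\succ a_i,\qquad a_i\succ c_j,\qquad b_j\succ d_l .$$
The resulting tournament $R_{ijl}$ has exactly two cyclic triangles:
$$a_i\succ b_j\succ d_l\succ a_i\qquad\text{and}\qquad a_i\succ c_j\succ d_l\succ a_i .$$
Call the six constraints that it violates *critical*. Different triples $(i,j,l)$ have disjoint sets of critical constraints.

**Lemma 4.** *We have $g(R_{ijl})=6$ for all $i,j,l$, whereas the minimum of $g$ over linear orders is 7.*

**Proof.** Apart from arcs inside the central block, (4) reverses exactly the following:

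- $k-1$ selectors in each fence;
- $k(k-1)$ arcs in each of $C\to D$ and $A\to B$;
- $k+1$ arcs in each of $D\to U$ and $V\to A$.

Their total weight is $15(k-1)+4k^2+4$. Inside the central block, $R_{ijl}$ reverses only the two chords, so $g(R_{ijl})=6$. Ordering that block as $d_l,a_i,b_j,c_j$ instead gives a linear order with $g=7$.

Now suppose that a linear order has $g\le6$. It breaks every 4-cycle of every fence, so
$$\rho(\text{connectors})\ge\sum_h\binom{\kappa_h}2\ge\sum_h(\kappa_h-1).$$
By (3), $8\rho(\text{anchors})+7\rho(\text{connectors})\le6$. Thus all anchors and connectors are kept, and each $\kappa_h\le1$.

Since $U$ precedes $C$, every $d\in D$ precedes all of $C$ or follows all of $U$. It therefore meets at least $k$ reversed balancing arcs. If $e_l\to d_l$ is kept, then $d_l$ follows all $k+1$ items of $U$, because $U$ precedes $E$. Hence the reversed weight on $C\to D$, $D\to U$, and the selectors of $E\cup D$ exceeds $2k^2+5(k-1)$ by at least
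$$\begin{cases}5&\text{if no selector of this fence is kept,}\\ 2+2\rho(C\to d_l)&\text{if }e_l\to d_l\text{ is kept.}\end{cases}$$
Symmetrically, the corresponding excess on $A\to B$, $V\to A$, and the selectors of $A\cup F$ is at least 5 if no selector is kept. It is at least $2+2\rho(a_i\to B)$ if $a_i\to f_i$ is kept. The selectors of $B\cup C$ contribute $5(k-1)$, plus 5 if none is kept.

If some fence has no kept selector, these bounds give $g\ge7$. Otherwise, let $a_i\to f_i$, $b_j\to c_j$, and $e_l\to d_l$ be the kept selectors. Then $g$ is at least 4 plus the reversed weight within $\{a_i,b_j,c_j,d_l\}$.

The directed triangles $a_ib_jc_j$ and $b_jc_jd_l$ share only the kept arc $b_j\to c_j$. The only way to break both with weight at most 2 is to reverse the two chords and nothing else. That leaves the cycle $a_i\to b_j\to c_j\to d_l\to a_i$ intact. The reversed weight is therefore at least 3, and again $g\ge7$, a contradiction. □

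### 3.3. Counting the iterations

**Proof of Theorem 1.** By Lemmas 1 and 4 and Eq. (2), each $R_{ijl}$ is strictly cheaper than every ranking. CR cannot stop while some $R_{ijl}$ is feasible. It must therefore add at least $k^3$ critical constraints.

A relation that violates a critical constraint contains $a\succeq b\succeq d\succeq a$ or $a\succeq c\succeq d\succeq a$, with each item in its corresponding class. In the first case, $\rho_{db}\ge1/2$ and $\alpha_a\ge1/2$. In the second case, $\rho_{ca}\ge1/2$ and $\alpha_d\ge1/2$. The triple is determined by the chord and the remaining item, so the number of violated critical constraints is at most
$$3\cdot2\rho(\text{chords})\cdot2\alpha. \tag{5}$$

The first iterate keeps every arc, since that is the unique cheapest choice for its pair. By (5), it violates no critical constraint. It does violate all three constraints of every directed triangle of the digraph, and these are added. A later iterate must consequently reverse an arc of each such triangle or tie all three of its pairs. All later iterates are thus admissible.

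Consider a later iterate $R$, and let $\kappa=\max_h\kappa_h$. Its cost is at most $z_p(\Xi)$, so $g(R)\le7$ by (2). Lemma 3 gives
$$2\alpha+\rho(\text{chords})+12\rho(\text{connectors})\le15\kappa. \tag{6}$$
By (5) and (6), this iteration adds at most $6(15\kappa/2)^2\le340\kappa^2$ critical constraints.

It remains to show that $\kappa$ is seldom large. By (6), at most $5\kappa/2$ connectors are not kept. Suppose that $\kappa\ge12$. In a fence attaining $\kappa$, at least
$$\binom\kappa2-\frac{5\kappa}2\ge\frac{\kappa^2}4$$
pairs of unreversed selectors have both of their connectors kept. The four endpoints of such a pair form a $\succeq$-cycle containing a strict preference. Hence $R$ violates a constraint on three of these endpoints, and CR adds it.

Three endpoints determine the pair of selectors, so these constraints are distinct. Altogether, there are only $3\cdot24\binom k2\le36k^2$ constraints of this kind, and each is added at most once. Therefore the sum of $\kappa^2$ over the later iterations with $\kappa\ge12$ is at most $144k^2$. If CR takes $T$ iterations, then
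$$k^3\le340\,(144\,T+144\,k^2),$$
which gives the stated bound.

Finally, a GXCC or enlarged GXCC partition requires $s_{ij}\ge s_{ji}$ whenever $i$ lies in an earlier subset than $j$. The digraph of Table 1 is strongly connected, so such a partition has only one subset. □

Every iteration except the last adds a constraint, so CR never takes more than $n(n-1)(n-2)+1$ iterations. Theorem 1 shows that this bound has the correct order.

## 4. The trade-off between size and accuracy

One could replace CR by a better rule for choosing constraints, or accept an approximate optimal value. This section determines what the best choice of $N$ constraints can guarantee. Section 4.1 proves the upper bound, and Section 4.2 proves the lower bound. Throughout, $\gamma_1,\gamma_2,\dots$ denote positive absolute constants.

### 4.1. Constraints chosen without seeing the input

**Theorem 2.** *Let $n\ge3$ and $n^2\le N\le n^3/\ln n$. There is a set $\Xi'$ of at most $N$ constraints such that every relation satisfying $\Xi'$ differs from some ranking on at most $\gamma_1n^4/N$ pairs. Consequently:*

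1. *$\operatorname{gap}_p(\Xi')\le\gamma_1mn^4/N$ for every instance and every $p\in[0,1]$;*
2. *$\operatorname{gap}_p(\Xi')\le\gamma_1Wn^4/N$ for every strict instance and every $p\in[1/2,1]$.*

*A set of $N$ independent uniform draws from $\Xi$ has this property with probability at least $1-e^{-n}$.*

The proof uses recursive pivoting, as in [11,15]. Here the recursion also serves to count the relations that violate few constraints.

**Proof.** Put $\delta=200n^3/N\ge200\ln n$. Fix a relation $R$. Let $v(S)$ count its intransitive three-element subsets of $S$, and let $v$ be the total number of such subsets.

*Pivoting.* A pivot $h\in S$ splits $S$ into the set $S^+$ of items preferred to $h$, the set $S^0$ consisting of $h$ and the items tied with it, and the remainder $S^-$. The split *predicts* that $S^+\succ S^0\succ S^-$ and that $S^0$ is tied. Each wrongly predicted pair forms an intransitive triple with $h$. Summed over all pivots, there are thus at most $3v(S)$ errors.

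Among any $x\ge1$ items of $S$, one has at most $|S|-x+(x-1)/2$ strict superiors in $S$. Hence fewer than $|S|/4$ pivots have $|S^+|>7|S|/8$, and the same holds for $S^-$. It follows that some pivot has $|S^+|,|S^-|\le7|S|/8$ and makes
$$e(S)\le6v(S)/|S|$$
errors.

Starting from the set of all items, split each set of size greater than $\delta$ with its first such pivot, and recurse on $S^+$ and $S^-$. The sets of size at most $\delta$ reached in this way are *leaves*. Tying each leaf completes the predictions to a ranking. This ranking differs from $R$ on at most $n\delta/2+\Phi(R)$ pairs, where
$$\Phi(R)=\sum_{S\text{ split}}e(S)\sqrt{|S|/\delta}.$$

The split sets containing a given item have sizes above $\delta$ that decrease by a factor of at least $8/7$ at each step. Over these sets,
$$\sum|S|^{-1/2}\le16\,\delta^{-1/2},\qquad\sum|S|^{-1}\le8/\delta .$$
The first inequality gives $\Phi(R)\le96v/\delta$. The second, summed over the items, shows that there are at most $8n/\delta$ split sets.

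*Counting.* The recursion has depth $O(\log n)$. Recording the path and final status of each item shows that there are $n^{O(n)}$ possible recursion trees. Given its tree, $R$ is determined by its values inside the leaves and by its errors, each of which has two possible values. The sum of $e^{-\Phi(R)}$ over the relations with one given tree is therefore at most
$$3^{n\delta/2}\prod_{S\text{ split}}\Big(1+2e^{-\sqrt{|S|/\delta}}\Big)^{|S|^2/2}\le\exp\Big(n\delta+\frac{8n}\delta\cdot24\delta^2\Big),$$
where we used $e^{-\sqrt x}\le24/x^2$. Since $\delta\ge\ln n$, it follows that $\sum_Re^{-\Phi(R)}\le e^{\gamma_2n\delta}$.

*Sampling.* The relation $R$ violates at least $v$ constraints. It satisfies all $N$ random draws with probability at most $e^{-Nv/n^3}\le e^{-2\Phi(R)}$. Hence the expected number of feasible relations with $\Phi(R)\ge(\gamma_2+1)n\delta$ is at most
$$e^{-(\gamma_2+1)n\delta}\sum_Re^{-\Phi(R)}\le e^{-n\delta}.$$
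With probability at least $1-e^{-n}$, every feasible relation is thus within $O(n\delta)=O(n^4/N)$ pairs of a ranking.

Changing one pair changes the cost by at most $m$, which proves statement 1. For a strict instance and $p=1/2$, the change is at most $W$. Lemma 1 then gives statement 2. □

### 4.2. Constraints chosen with full knowledge of the input

**Theorem 3.** *There is a constant $\gamma_3>0$ with the following property. Whenever $n^2\le N\le\gamma_3n^3$, there is a strict instance on $n$ items with $W>0$ such that*
$$\operatorname{gap}_p(\Xi')\ge\gamma_3Wn^4/N$$
*for every $p\in[1/2,1]$ and every $\Xi'\subseteq\Xi$ with $|\Xi'|\le N$.*

The instance consists of chains that can be interleaved in any way at nearly optimal cost. For any small $\Xi'$, some interleaving has many nearby pairs that $\Xi'$ leaves unconstrained.

Let $n=qL$, where $q$ and $L\ge2$ are powers of two. The items are pairs $(j,x)$, with $j\in\{1,\dots,q\}$ identifying a *chain* and $x\in\{1,\dots,L\}$ a position in it. Within each chain, set $w_{(j,x),(j,x')}=M$ for $x<x'$, where $M$ is a constant chosen below.

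Group each chain into *couples* $\{(j,2t-1),(j,2t)\}$, and give item $(j,x)$ the sign $\varepsilon_{(j,x)}=(-1)^x$. For couples $P,P'$ in different chains, choose $\xi_{PP'}=-\xi_{P'P}\in\{-1,1\}$ and set
$$w_{uv}=\varepsilon_u\varepsilon_v\,\xi_{PP'}\qquad(u\in P,\ v\in P').$$
For a linear order $\sigma$, let $I(\sigma)$ count the inverted pairs within chains. Let $G(\sigma)$ be the score contributed by pairs from different chains. With $H=Mq\binom L2$, we have
$$\operatorname{score}(\sigma)=H-2M\,I(\sigma)+G(\sigma). \tag{7}$$

**Lemma 5.** *There are absolute positive integers $M$ and $q_0$ such that, for $q\ge q_0$, some choice of the signs $\xi$ satisfies*
$$|G(\sigma)|\le nq/32+2M\,I(\sigma)\qquad\text{for every linear order }\sigma .$$

**Proof.** Choose the signs independently and uniformly, and regard $G(\sigma)$ as a linear form in them. The *norm* of a form is the Euclidean norm of its coefficient vector. Fix a power of two $\lambda\in[1,L]$, put $b=q\lambda$, and consider the orders with $I=I(\sigma)\le n\lambda$.

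*Step 1: $G(\sigma)$ has squared norm at most $20nb$.* Each couple spans an interval of positions in $\sigma$. The coefficient of $\xi_{PP'}$ is zero if the two intervals are disjoint or nested, and it is $\pm2$ if they cross.

Repeatedly choose a position covered by the largest number of remaining intervals, and remove the family $Q$ of intervals covering it. An interval of $Q$ crosses at most $2|Q|$ of the intervals present at that stage, because each of them contains one of its endpoints. Hence there are at most $2\sum_Q|Q|^2$ crossing pairs.

By convexity, $Q$ contains at least $|Q|^2/(2q)-|Q|/2$ pairs of couples from a common chain. Each such pair has overlapping intervals, so there is an inversion between its two couples. Since $\sum_Q|Q|=n/2$, we obtain $\sum_Q|Q|^2\le2qI+qn/2$. There are thus at most $4qI+qn\le5nb$ crossing pairs, which proves the claim.

*Step 2: these orders induce at most $2^{7n}$ ordered partitions into consecutive blocks of size $b$.* Divide each chain into $\lambda$ subchains according to $x\bmod\lambda$. This gives $b$ subchains in total.

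For an item $(j,x)$, let $\Delta(j,x)$ be its rank within chain $j$ under $\sigma$, minus $x$. If $x<x'$ are inverted, then $\Delta(j,x)-\Delta(j,x')>x'-x$. One of $\Delta(j,x)$ and $-\Delta(j,x')$ therefore exceeds $(x'-x)/2$, and we charge the inversion to the corresponding item. An item is charged for at most $2|\Delta|/\lambda$ inversions within its subchain.

The total displacement of a permutation is at most twice its number of inversions [16]. Hence the subchains contain at most $4I/\lambda\le4n$ inversions. Their inversion tables consist of $n$ nonnegative integers with sum at most $4n$. Their internal orders can thus be chosen in at most $\binom{5n}n\le2^{5n}$ ways.

It remains to specify how many items each of the $b$ subchains places in each of the $n/b$ blocks. These are $n$ nonnegative integers with sum $n$, giving at most $2^{2n}$ choices. Together, these data determine the partition.

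*Step 3: successive halving.* This step follows the argument of Fernandez de la Vega [17] for random tournaments. For $0\le h\le\log_2b$, let $G_h$ be the part of $G(\sigma)$ contributed by pairs in different blocks of size $b/2^h$. Put $\Gamma_0=G_0$ and $\Gamma_h=G_h-G_{h-1}$, so that $G=\sum_h\Gamma_h$. Each halving is specified by one bit per item. By Step 2, at most $2^{(7+h)n}$ different forms occur as $\Gamma_h$.

Each sign governs four item pairs, so a sum over $x$ item pairs has squared norm at most $4x$. The form $G-G_0$ involves at most $nb/2$ pairs. By Step 1, $\Gamma_0$ has norm at most $\sqrt{20nb}+\sqrt{2nb}\le6\sqrt{nb}$. For $h\ge1$, the form $\Gamma_h$ involves at most $nb/2^{h+1}$ pairs. Thus every $\Gamma_h$ has squared norm at most $36nb/2^h$.

Hoeffding's inequality gives, for each such form,
$$\Pr\Big(|\Gamma_h|>6n\sqrt{2(9+h)b/2^h}\Big)\le2e^{-(9+h)n}.$$
There are at most $n^2$ pairs $(\lambda,h)$, so the total failure probability is at most $2n^2e^{-2n}<1$. Fix signs for which no failure occurs. Summing the convergent series over $h$ gives, for every $\lambda$,
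$$|G(\sigma)|\le\gamma_4\,n\sqrt{q\lambda}\qquad\text{whenever }I(\sigma)\le n\lambda .$$

Every order has $I(\sigma)\le nL$. The least valid $\lambda$ satisfies $\lambda\le1+2I(\sigma)/n$. By the arithmetic–geometric mean inequality,
$$|G(\sigma)|\le\frac{nq}{64}+16\gamma_4^2n\lambda\le\frac{nq}{64}+16\gamma_4^2n+32\gamma_4^2I(\sigma).$$
It suffices to take $M\ge16\gamma_4^2$ and $q_0\ge1024\gamma_4^2$. □

**Proof of Theorem 3.** We may assume that $n$ is a power of two. Otherwise, use the largest power of two below $n$, give the remaining items zero margins, and place them last in the tournament constructed below. This changes only the constants.

Let $q$ be the largest power of two not exceeding $n^3/(24N)$. Then $L=n/q\ge24$, and $q\ge\max(q_0,4)$ if $\gamma_3$ is small enough. Realize the matrix supplied by Lemma 5, so that $W=2M$. By (7), every linear order has score at most $H+nq/32$.

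Fix $\Xi'$ with $|\Xi'|\le N$. Draw independent uniform shifts $\theta_1,\dots,\theta_q\in\{1,\dots,L\}$, and put item $(j,x)$ in block $x+\theta_j$. Each block contains at most one item from each chain. Call a pair within a block *free* if it belongs to no constraint of $\Xi'$ whose three items all lie in that block.

Items $(j,x)$ and $(j',x')$ with $j\ne j'$ share a block with probability $(L-|x-x'|)/L^2$. The expected number of pairs within blocks is therefore at least
$$\binom q2\frac{2L}3\ge\frac{nq}4.$$
Three given items share a block with probability at most $1/L^2$. The expected number of pairs within blocks that are not free is thus at most $3N/L^2\le nq/8$. Fix shifts that give at least $nq/8$ free pairs.

Let $\sigma$ list the blocks in increasing order, and obtain $\sigma'$ by reversing each block internally. Both orders have $I=0$. By Lemma 5, the pairs lying in different blocks contribute
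$$H+\tfrac12\big(G(\sigma)+G(\sigma')\big)\ge H-nq/32$$
to the score of either order. In one of the two orders, the pairs within blocks that are not free contribute a nonnegative amount. Take that order, and reorient each free pair so that it contributes $+1$. The resulting tournament has score at least $H-nq/32+nq/8$.

Every cyclic triangle of this tournament lies in one block and contains a free pair. By the definition of a free pair, none of its constraints belongs to $\Xi'$. The tournament is therefore feasible. Eq. (1) and Lemma 1 give
$$\operatorname{gap}_p(\Xi')\ge\frac{nq}{16}\ge\frac{n^4}{768N}=\frac{W}{1536M}\cdot\frac{n^4}N.\qquad\square$$

Theorems 2 and 3 combine as follows.

**Corollary 1.** *For sufficiently large $n$, every $p\in[1/2,1]$, and $n^2\le N\le n^3/\ln n$,*
$$\sup_{\substack{\text{strict instances}\\ W>0}}\ \min_{|\Xi'|\le N}\ \frac{\operatorname{gap}_p(\Xi')}{W}=\Theta\!\left(\frac{n^4}N\right).$$

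## 5. Conclusion and future research

For $p\in[1/2,1]$, the iteration bound implied by the termination argument of [1] is optimal up to a constant factor. This holds with a fixed number of strict rankings, after Condorcet partitioning, and under any rule for choosing among optimal iterates. In the range of Corollary 1, no rule for selecting constraints improves on random sampling by more than a constant factor in the worst case. These results are asymptotic and their constants are not optimized, so they do not conflict with the good performance of CR on benchmark data.

Three questions remain open. First, the lower bounds do not cover $p<1/2$, where Lemma 1 fails. Second, we do not know whether Theorem 1 holds for four rankings, the number in the bioinformatics instances of [1]. Third, the instances of Theorem 3 use a growing number of rankings, so a better trade-off may hold when that number is fixed.
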